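# One Charge per Tuple: On the Approximation Guarantee for Simultaneous Clustering and Imputing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun et al. (PVLDB 2024) state that their LP rounding algorithm for simultaneous clustering and imputing has cost at most $2(1+\epsilon)$ times the optimum with $\kappa$ centers. We prove this statement in full by summing one inequality over the tuples. The inequality is that of Lin and Vitter. On complete data our proof coincides with theirs, so we do not achieve a proof simpler than that classical one. What we show is that incomplete data require no further step.

The guarantee concerns cost only, and the algorithm may open far more than $\kappa$ centers. With at most $c$ candidates per tuple, we show that one preprocessing step keeps the cost guarantee and limits the centers to $c(1+1/\epsilon)\kappa$. For $c\ge3$, linear dependence on $c$ is unavoidable for polynomial-time algorithms with a finite cost ratio, unless P = NP.

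## 1 INTRODUCTION

In an incomplete relation, the choice of fillings and the choice of cluster centers affect each other. Sun et al. [13] optimize both at once in the problem of Simultaneous Clustering and Imputing (SCI). Their algorithm SCI-LP derives a weight for each candidate filling from a linear program, and opens centers in order of weight. Their main theorem [13, Proposition 4] bounds its cost by $2(1+\epsilon)$ times the optimum. The published paper does not include a proof.

For complete data, Lin and Vitter [11] obtain this cost bound with at most $(1+1/\epsilon)\kappa$ centers. Their full analysis treats the fractional assignment of each point as a probability distribution. In SCI, the assignment of a single candidate need not have total mass one, and an unused candidate has weight zero. This affects the number of centers, but it is irrelevant to the cost.

**Example 1.** *Take one attribute, $\kappa=1$, and $n\ge2$ tuples, where $t_i$ has the candidates $0$ and $i/n$. Filling every tuple with $0$ costs nothing, so all LP weights vanish. If ties are broken toward nonzero values, SCI-LP opens $n$ centers. Its cost is still zero, as the theorem requires.*

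### 1.1 Contributions

1. We prove the main theorem of [13] for every optimal LP solution and every tie-breaking rule (Proposition 2, Section 3.2). The proof uses no lemma and works for arbitrary nonnegative weights. Its constant is attained in the limit for suitable optimal LP solutions (Example 2).
2. The same inequality gives the guarantee of [13] for local neighbors, provided a candidate counts as its own neighbor. Without this convention that guarantee fails (Section 3.3).
3. We give lower bounds on the number of centers (Proposition 4), and a modified algorithm that opens at most $c(1+1/\epsilon)\kappa$ (Proposition 5). The main proof does not depend on these results.

The charging argument in item 1 is due to Lin and Vitter, whose version is the simplest we know. Ours extends it to candidate sets at the same length, but does not shorten it.

## 2 PROBLEM STATEMENT

In this section, we fix the notation and relate the problem to hitting sets.

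### 2.1 Preliminaries

An instance $r=\{t_1,\dots,t_n\}$ lists a nonempty finite set $\mathrm{can}(t_i)$ of *candidates* for each tuple. A complete tuple is its own only candidate. Candidates of different tuples are distinct objects, even when their values agree. Let $A$ be the set of all candidates, and let $c=\max_i|\mathrm{can}(t_i)|$. The distance $\Delta(a,b)$ between two candidates is the distance between their values in a given metric.

A *filling* $r'\subseteq A$ contains exactly one candidate of each tuple. A *solution* is a filling together with a nonempty set $C\subseteq r'$ of centers. Its *distance cost* is

$$\mathcal D(r',C)=\sum_{a\in r'}\Delta(a,C),\qquad\text{where }\Delta(a,C)=\min_{b\in C}\Delta(a,b).$$

### 2.2 SCI Problem and Analysis

**Problem 1** ([13]). *Given an instance and an integer $\kappa\ge1$, find a solution $(r^*,C^*)$ of minimum cost subject to $|C^*|\le\kappa$.*

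We write $\mathrm{OPT}=\mathcal D(r^*,C^*)$.

Let $\mathcal F$ be a nonempty family of nonempty subsets of $\{1,\dots,N\}$. Define an instance $r_{\mathcal F}$ with one numerical attribute and one tuple for each $S\in\mathcal F$. The candidates of that tuple have the values $v/N$ for $v\in S$. We identify the value $v/N$ with the element $v$.

**Lemma 1.** *The instance $r_{\mathcal F}$ has a solution of cost zero with at most $k$ centers if and only if some set of at most $k$ elements meets every member of $\mathcal F$.*

*Proof.* At cost zero, every tuple is filled with the value of a center, so these values meet every member. Conversely, given such a set, fill each tuple with an element of it, and open one center for each value used. ∎

**Remark.** Taking $\mathcal F$ to be the edges of a graph reduces Vertex Cover [10] to SCI with one attribute and $c=2$. This gives the hardness in [13, Lemma 1]. Membership in NP is immediate when distances are given as rational numbers.

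## 3 APPROXIMATION GUARANTEES

In this section, we recall the relaxation and the algorithm of [13], and then prove the main theorem.

### 3.1 Weights via LP Relaxation

The relaxation has variables $x_a,y_b,z_{ab}\in[0,1]$ for $a,b\in A$. It minimizes $\sum_{a,b}z_{ab}\Delta(a,b)$ subject to

$$\sum_{a\in\mathrm{can}(t_i)}x_a=1,\qquad \sum_{a\in\mathrm{can}(t_i)}\sum_{b\in A}z_{ab}=1\qquad(1\le i\le n),\tag{1}$$

$$\sum_{b\in A}y_b\le\kappa,\qquad z_{ab}\le x_a,\qquad z_{ab}\le y_b\le x_b\qquad(a,b\in A).\tag{2}$$

Let $\mathrm{LP}$ be its optimal value. An optimal solution defines the *weights*

$$W_a=\sum_{b\in A}z_{ab}\Delta(a,b).\tag{3}$$

For $\epsilon>0$, the *extended neighborhood* of a candidate $b$ is, as in [13, Formula 16],

$$\mathcal E(b)=\{a\in A:\Delta(a,b)\le(1+\epsilon)(W_a+W_b)\}.\tag{4}$$

### 3.2 SCI with LP Solution

Algorithm 1 accepts any nonnegative weights. SCI-LP is the case in which they are given by (3).

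> **Algorithm 1** (Sun et al. [13])
>
> **Input:** candidates, weights $W_a\ge0$, and $\epsilon>0$
>
> 1. Start with $C=\emptyset$ and all tuples unfilled.
> 2. While some tuple is unfilled, perform one round of Lines 3–5.
> 3. Among all candidates of unfilled tuples, choose one of least weight, $b$.
> 4. Fill the tuple of $b$ with $b$, and add $b$ to $C$.
> 5. Fill every unfilled $t_i$ for which $\mathrm{can}(t_i)\cap\mathcal E(b)\ne\emptyset$ with a member of that intersection nearest to $b$.
> 6. Return the filling $r'$ and $C$.

Each round fills at least one tuple, so the algorithm terminates with a solution. The pseudocode in [13] marks filled tuples by overwriting their weights with a large constant. We read this as a deletion mark and evaluate (4) with the initial weights, consistently with [13, Example 7].

**Proposition 2** (Main theorem). *For every $\epsilon>0$, all nonnegative weights, and any tie-breaking, Algorithm 1 satisfies*

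$$\mathcal D(r',C)\le2(1+\epsilon)\sum_{a\in r'}W_a.\tag{5}$$

*With the weights (3) of any optimal LP solution, it satisfies*

$$\mathcal D(r',C)\le2(1+\epsilon)\,\mathrm{LP}\le2(1+\epsilon)\,\mathcal D(r^*,C^*).$$

*Proof.* Let $a\in r'$ be chosen in the round that opens $b$, possibly with $a=b$. Then $a\in\mathcal E(b)$, and $W_b\le W_a$ because $a$ was eligible in Line 3. Hence

$$\Delta(a,C)\le\Delta(a,b)\le(1+\epsilon)(W_a+W_b)\le2(1+\epsilon)W_a,$$

and summing over $a\in r'$ gives (5).

For the weights (3), we have $\sum_{a\in r'}W_a\le\sum_{a\in A}W_a=\mathrm{LP}$. Finally, $\mathrm{LP}\le\mathcal D(r^*,C^*)$, because the indicator vectors of $r^*$, of $C^*$, and of a nearest-center assignment satisfy (1) and (2) and have that cost. ∎

**Remark.** The proof charges each tuple to the candidate that the algorithm actually selects. It therefore never compares two fillings of the same tuple. It uses neither the triangle inequality nor a normalization of $z$.

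It also remains valid if $\mathcal E(b)$ is replaced by any subset containing $b$. This covers the alternative definition [13, Formula 15], in which the balls of radii $(1+\epsilon)W_a$ and $(1+\epsilon)W_b$ around $a$ and $b$ must share a candidate. That condition implies the one in (4) by the triangle inequality.

**Example 2** (The constant is tight for (4)). *Take $n\ge2$ complete tuples at pairwise distance $1$, and let $\kappa=n-\lceil n/(2+2\epsilon)\rceil$. Then $\mathrm{OPT}=n-\kappa$. The LP objective equals $\sum_a(1-z_{aa})$, which is at least $n-\kappa$ by (2). This value is attained by the feasible solution*

$$x_a=1,\qquad y_a=z_{aa}=\frac{\kappa}{n},\qquad z_{ab}=\frac{n-\kappa}{n(n-1)}\quad(a\ne b).$$

*Every weight is $(n-\kappa)/n\ge1/(2+2\epsilon)$, so the first center absorbs all tuples. The cost ratio is $(n-1)/(n-\kappa)$, which tends to $2(1+\epsilon)$ as $n\to\infty$.*

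### 3.3 SCI with LN Solution

The variant SCI-LN avoids the LP. For $a\in\mathrm{can}(t_i)$, it sets $z_{ab}=1/(\ell\,|\mathrm{can}(t_i)|)$ when $b$ is one of the $\ell$ nearest neighbors of $a$ in $A$, and $z_{ab}=0$ otherwise. It then uses (3). The bound $2(1+\epsilon)\mathrm{OPT}$ is stated for $\ell=1$ in [13, Proposition 6].

**Proposition 3.** *If a candidate may be its own nearest neighbor, then SCI-LN with $\ell=1$ has cost zero, and so satisfies that bound.*

*Proof.* All weights vanish, so (5) gives cost zero. ∎

**Example 3** (The convention is needed). *Suppose a candidate is excluded from its own neighbors. Take four complete tuples with values $0,1,100,110$ before normalization, and let $\kappa=3$ and $\epsilon=1/2$. The weights are $1,1,10,10$. The algorithm forms the clusters $\{0,1\}$ and $\{100,110\}$ at cost $11$, whereas $2(1+\epsilon)\mathrm{OPT}=3$.*

## 4 BOUNDING THE NUMBER OF CENTERS

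Neither Proposition 2 nor the theorem in [13] bounds $|C|$. The running time in [13, Proposition 3] contains a factor $(1+1/\epsilon)\kappa$, which suggests that the bound of Lin and Vitter carries over. In this section, we show that it does not, and supply a replacement.

### 4.1 Lower Bounds

We use one external result. Dinur et al. [6] prove that, for every fixed $c\ge3$ and $\delta>0$, it is NP-hard to approximate within a factor $c-1-\delta$ the smallest set meeting every member of a given family of $c$-element sets.

**Proposition 4.**

*(a) For all $c\ge2$ and $\kappa\ge1$, there is an instance with $c$ candidates per tuple on which SCI-LP opens at least $c(\kappa-1)+1$ centers. This holds for every $\epsilon$, every optimal LP solution, and any tie-breaking.*

*(b) Fix $c\ge3$ and $1\le\beta<c-1$. Unless P = NP, no polynomial-time algorithm guarantees both at most $\beta\kappa$ centers and cost at most a finite multiple of $\mathrm{OPT}$ on all instances with $c$ candidates per tuple.*

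*Proof.* (a) Let $\mathcal F$ consist of all $c$-element subsets of $\{1,\dots,c\kappa\}$, and consider $r_{\mathcal F}$. For each value $v$, fix one candidate $b_v$ with that value. Set $x_a=1/c$ for every $a$, set $y_{b_v}=1/c$ for every $v$, and set $z_{a b_v}=1/c$ whenever $a$ has value $v$. Set all other variables to zero.

This solution satisfies (1) and (2), so $\mathrm{LP}=0$. By Proposition 2, the output has cost zero. The values of its centers thus meet every $c$-element subset, so they omit at most $c-1$ of the $c\kappa$ values.

(b) Let $\mathcal F$ be a family of $c$-element sets whose smallest hitting set has size $\tau$. Run the algorithm on $r_{\mathcal F}$ for $\kappa=1,\dots,|\mathcal F|$, and keep the zero-cost output with the fewest centers. For $\kappa=\tau$, Lemma 1 gives $\mathrm{OPT}=0$, so that run has cost zero and at most $\beta\tau$ centers. We therefore obtain a hitting set of size at most $\beta\tau$ in polynomial time. By [6], P = NP. ∎

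### 4.2 SCI with Pooled Weights

The remedy is to pool the weights of each tuple and fix its filling before clustering. Given an optimal LP solution, define

$$w_i=\sum_{a\in\mathrm{can}(t_i)}W_a,\qquad B(a)=\{b\in A:\Delta(a,b)\le(1+\epsilon)w_i\}\quad\text{for }a\in\mathrm{can}(t_i).$$

Write $y(B)=\sum_{b\in B}y_b$. For each $t_i$, keep only a candidate $a_i$ that maximizes $y(B(a_i))$, and give it the weight $w_i$. Then run Algorithm 1 on $a_1,\dots,a_n$, with the neighborhoods (4). The balls $B(a_i)$ remain subsets of the original set $A$.

**Proposition 5.** *For every $\epsilon>0$, this procedure returns a solution with*

$$\mathcal D(r',C)\le2(1+\epsilon)\,\mathrm{OPT}\qquad\text{and}\qquad|C|\le c\,(1+1/\epsilon)\,\kappa.$$

*Proof.* The cost bound follows from (5), since $\sum_iw_i=\mathrm{LP}\le\mathrm{OPT}$.

Fix $i$. By (1), the numbers $z_{ab}$ with $a\in\mathrm{can}(t_i)$ and $b\in A$ form a probability distribution, under which $\Delta(a,b)$ has mean $w_i$. By Markov's inequality, the event $\Delta(a,b)>(1+\epsilon)w_i$ has probability at most $1/(1+\epsilon)$. If $w_i=0$, it has probability zero. Using $z_{ab}\le y_b$, we get

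$$\frac{\epsilon}{1+\epsilon}\le\sum_{a\in\mathrm{can}(t_i)}\ \sum_{b\in B(a)}z_{ab}\le\sum_{a\in\mathrm{can}(t_i)}y(B(a))\le c\,y(B(a_i)).$$

If the center $a_j$ is opened after the center $a_i$, then $a_j\notin\mathcal E(a_i)$. Thus $\Delta(a_i,a_j)>(1+\epsilon)(w_i+w_j)$, and the triangle inequality shows that $B(a_i)$ and $B(a_j)$ are disjoint. Summing over the centers gives

$$|C|\cdot\frac{\epsilon}{c(1+\epsilon)}\le y(A)\le\kappa.\qquad∎$$

**Example 4** (Example 1 continued). *Let $Y_v$ be the total $y$-mass on candidates of value $v$. Cost zero forces $Y_0+Y_{i/n}\ge1$ for every $i$, while the total mass is at most $1$. Since $n\ge2$, it follows that $Y_0=1$. Every tuple therefore keeps the candidate $0$, and a single center is opened.*

## 5 RELATED WORK

The arguments above draw on LP rounding for clustering, and the model belongs to the study of incomplete data. We discuss each in turn.

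### 5.1 Clustering

The closest earlier work is that of Lin and Vitter [11], which [13] also credits. Their theorem for metric spaces is the case $c=1$ of Proposition 5. Selecting centers by fractional cost, the charging inequality, and the count by disjoint balls are all their ideas. Short expositions of this filtering appear in the lecture notes of Chakrabarty [2] and, as we recall them, of Dasgupta [5]. The step remains in use in recent work [4].

Choosing one of $c$ alternatives that carries a $1/c$ share of the fractional mass follows Hochbaum's rounding for set cover [8]. Cygan et al. [3] incur a similar loss for facility location over several metrics.

### 5.2 Imputing

The SCI problem, its relaxation, Algorithm 1, and the statement of the main theorem are due to Sun et al. [13]. Jubran et al. [9] study the related problem of clustering finite sets, where each set pays for its point nearest to a center. They give coresets and, for fixed parameters, an approximation scheme. Their centers need not be selected fillings.

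Eiben et al. [7] study the parameterized complexity of clustering incomplete data, and Braverman et al. [1] construct coresets for data with missing values. The observation behind Lemma 1, that clustering at cost zero is a covering problem, is familiar from covering lines by points [12].

## 6 CONCLUSIONS

The $2(1+\epsilon)$ cost guarantee for SCI-LP follows from charging each tuple to its selected candidate. This is the argument of Lin and Vitter, and it needs no additional step for incomplete data. Their bound on the number of centers does not transfer. Pooling the weights restores it up to a factor $c$, and for $c\ge3$ linear dependence on $c$ is necessary for any polynomial-time algorithm with a finite cost ratio, unless P = NP.
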